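# Relaxation Without Bias: A Sharp Threshold for Exact Parallel Autoregressive Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed speculative decoding accelerates autoregressive image generation by keeping draft tokens that the target model would not have produced, on the premise that such errors are harmless. We ask whether the resulting bias is needed for the speed. The answer depends on the *error amplification* $\kappa$ of the target: the expected number of later tokens that change when one token is swapped and the sampling seeds are held fixed.

We prove three results for outputs of $N$ tokens. If $\kappa<1$, exact sampling takes $O(\log N)$ sequential target calls. More generally, a tolerance-based relaxed rule whose accepted errors have amplification below one can be made exact at asymptotically the same guaranteed speed. If $\kappa\ge1$ and the draft has mismatch rate $\varepsilon$, exact sampling takes $O(\kappa\varepsilon N/\log(\varepsilon N))$ calls, against about $\varepsilon N$ for speculative decoding. For every fixed $\kappa>1$, some targets require $\Omega(\varepsilon N/\log^2(\varepsilon N))$ calls, even from a decoder allowed a small constant times $\varepsilon N$ wrong tokens. Thus errors that are harmless enough to keep can also be exploited without bias, and the complexity changes sharply at $\kappa=1$.

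## 1 Introduction

An autoregressive (AR) image model produces thousands of tokens, each of which waits for the previous one. A transformer can score many prefixes in one forward pass, so latency is largely set by the number of sequential passes.

**Speculative Decoding and Its Variants.** In speculative decoding (SD), a cheap draft model proposes tokens and the target checks them together [1, 2]. Image tokens are ambiguous, so exact checking rejects often. Relaxed methods such as LANTERN [3] therefore keep some proposals that should have been rejected.

Li, Zhang, Du and Ji [4] gave relaxed SD a mathematical basis. They bounded the total variation (TV) error of one round, found a resampling law that minimizes the bound, and argued by perturbation for an annealed acceptance schedule.

Their starting point is that extra acceptance must be paid for in bias. This holds within one round, but it leaves two questions about the whole image. When is an accepted error harmless, given that all later tokens depend on it? And if it is harmless, must it remain in the output?

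**Main Idea and Contributions.** Fix the seeds, swap one token, and count the later tokens that change. The worst expected count, $\kappa$, answers the first question: each accepted error costs at most $1+\kappa$ wrong tokens in the image, and this constant is optimal (Lemma 1).

For the second question, note that a relaxed pass also reveals what the target would have chosen at every position. If $\kappa$ is small, these choices are mostly those of the exact image. We use them to recover it. Write $m=\varepsilon N$.

- **Subcritical relaxation can be debiased.** We pipeline $O(\log N)$ relaxed passes and let them vote at each position. If the accepted errors have amplification below one, the output is exact and the guaranteed speed is asymptotically unchanged (Theorem 1).
- **Any bounded amplification gives an unbounded lossless speed-up.** A recursive decoder is exact and improves on the call bound of SD by a factor of order $(\log m)/\kappa$ (Theorem 2).
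- **The threshold is sharp.** For every fixed $\kappa>1$, a lower bound matches Theorem 2 up to one logarithm. It holds for all decoders, including biased ones (Theorem 3).

| Amplification | Calls sufficient for exact output | Calls necessary in the worst case |
|---|---|---|
| fixed $\kappa<1$ | $O(\log N)$, with no draft model | – |
| $\kappa=1$ | $O(N^{4/5}\log N)$, with no draft model | – |
| $\kappa>1$ | $O(m\min\{1,\kappa/\log m\})$ | $\Omega(m\min\{1,(\kappa-1)/\log^2m\})$ |

## 2 Related Work

### 2.1 SD and Its Extensions

Yin et al. [5] proved that SD is optimal among unbiased token-wise rejection schemes, and found a linear rejection–bias frontier for one token. Block verification is optimal among verifiers used in the standard loop [6]. Our decoders lie outside these classes, because they evaluate the target along erroneous prefixes and reuse its answers.

CASCADE [7], PathRelax [8] and RRSD [9] exploit interchangeable image tokens by relaxing verification. We verify with shared seeds, following Daliri, Musco and Suresh [10].

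### 2.2 Parallel AR Generation

Fixed-point (Jacobi) decoding is due to [11, 12]. So et al. [13] showed experimentally that coupling its iterates gives large lossless gains for images. Section 5 shows that plain Jacobi iteration does not reach our threshold.

Anari, Gao and Rubinstein [14] obtain sublinear depth when arbitrary coordinates can be conditioned on. They note that prefix access alone, which is our setting, permits no significant speed-up in general.

The closest work in spirit is Gonzalez et al. [15], who parallelize smooth state-space models with a negative Lyapunov exponent. Our models are discrete black boxes with unbounded memory. For them, a bounded total effect turns out not to imply polylogarithmic depth.

### 2.3 Borrowed Ideas

Combining an error-amplification bound with no-regret learning echoes DAgger [16]. Our voting rule is a randomized, discrete form of online gradient descent [17]. Theorem 2 resembles the $t/\log t$ simulations of [18, 19], although here there is no bounded-degree dependency graph. The hard instance adapts the graded densities of online list labeling [20, 21]. We prove the versions we need.

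## 3 Method

### 3.1 Speculative Decoding with Shared Seeds

Let $P$ be the target and $Q$ the draft, over a finite vocabulary $\mathcal X$, and let $N\ge2$. Fix a sampler $\varphi$ with $\varphi(\mu,U)\sim\mu$, such as inverse-CDF or Gumbel-max, and independent seeds $U_1,\dots,U_N$. For a prefix $y$, put
$$F(y)=\varphi(P(\cdot\mid y),U_{|y|+1}),\qquad G(y)=\varphi(Q(\cdot\mid y),U_{|y|+1}).$$
Let $C(y)\in\mathcal X^N$ be the completion of $y$ obtained by repeatedly appending the token given by $F$. Then $X=C(\emptyset)$ has law $P$. Our exact decoders always return $X$ itself.

A *call* returns $P(\cdot\mid y)$ for a set of prefixes. The parent of each prefix must be evaluated in the same call or earlier. The *width* of a decoder is the largest number of new prefixes in one call. As in [5], draft evaluations are free.

Let $e(y)=\Pr[F(y)\ne G(y)]$. The draft has *mismatch rate* $\varepsilon\in(0,1]$ if
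$$\sum_{n\in I}e(y_{<n})\le\varepsilon|I|+1\quad\text{for all }y\in\mathcal X^N\text{ and all intervals }I.\tag{1}$$
This holds whenever $e(y)\le\varepsilon$ everywhere. For Gumbel-max, $e(y)$ is at most twice the TV distance between the two next-token laws [10].

*Strict SD* drafts with $G$, keeps tokens while they agree with $F$, and corrects the first disagreement. With unlimited draft length it uses at most $\varepsilon N+2$ expected calls.

### 3.2 Error Amplification

For a prefix $y$ of length $n-1$, define
$$k(y;a,z)=\mathbb E\,\#\{i>n:C(ya)_i\ne C(yz)_i\},\qquad \kappa=\max_{y,\ a,\ z:\,P(z\mid y)>0}k(y;a,z).$$
A random sequence $Y$ is *causal* if each $Y_{1:n}$ is a function of $U_{1:n}$ and of auxiliary randomness independent of the seeds. It makes an *error* at $n$ if $Y_n\ne F(Y_{<n})$.

**Lemma 1.** *Let $Y\in\mathcal X^N$ be a causal extension of a fixed prefix $y$. Put $Z_n=F(Y_{<n})$ for $n>|y|$, and $Z_n=y_n$ otherwise. Then, in Hamming distance,*
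$$\mathbb E\,d_H(Z,C(y))\le\mathbb E\sum_{n>|y|}k(Y_{<n};Y_n,Z_n).\tag{2}$$
*Hence $\mathbb E\,d_H(Y,C(y))\le(1+\kappa)\,\mathbb E[\#\text{errors after }y]$. For every target with $|\mathcal X|\ge2$, no smaller constant works for all $y$ and $Y$.*

The proof is in Appendix B. The lemma shows that a bound on $\kappa$ is equivalent to a whole-image guarantee proportional to the number of accepted errors.

### 3.3 Debiasing a Relaxed Rule

**Relaxed Acceptance Criteria.** A *relaxed rule* has a draft length $L\le N$. At depth $i\le L$, with prefix $y$ and drafted token $g=G(y)$, it draws a *tolerance set* $S\ni g$ from a known law depending only on $(i,y,g)$. It accepts $g$ if $F(y)\in S$. Otherwise it outputs $F(y)$ and ends the round. After $L$ acceptances it outputs one further target token.

Suppose the acceptance probability at depth $i$ is at least $\alpha_i$ for every prefix. The rule then guarantees
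$$\ell=1+\sum_{i=1}^L\prod_{j\le i}\alpha_j$$
expected tokens per call. Its *amplification* is
$$R=\max_{i,\ y,\ g,\ z:\,P(z\mid y)>0}\ \mathbb E_S\Big[\mathbf 1\{z\in S\}\max_{a\in S}k(y;a,z)\Big].$$

Two examples show the scope.

- An *annealed* rule takes $S=\mathcal X$ with probability $q_i$ and $S=\{g\}$ otherwise. Then $R\le\kappa\max_iq_i$.
- A *neighborhood* rule takes $S$ to be the codebook cluster of $g$. Then $R$ involves only swaps within a cluster, and all other swaps may be arbitrarily destructive.

These are shared-seed analogues of the rules in [4] and [3]. They are not the same formulas, since $S$ must be known before the call.

> **Algorithm 1 (Vote-SD).** Each position has an urn of $b$ tokens, called ballots, initially arbitrary. Passes $t=1,\dots,T$ each generate $N$ tokens, all with the same seeds. A round of a pass has three stages.
>
> 1. *Drafting.* At each depth, compute $g$, draw $S$, and read a uniformly random ballot $u$ from that position's urn. Propose $u$ if $u\in S$, and $g$ otherwise.
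> 2. *Verification.* Obtain the target token $z$ at each proposed prefix. Keep the proposals while $z\in S$. At the first failure, or at depth $L+1$, output $z$ and end the round.
> 3. *Voting.* At each position just output, add its $z$ to the urn. Choose one of the *distinct* tokens in the urn uniformly, and remove one ballot of that token.
>
> A round of pass $t>1$ that starts after $s$ tokens is *ready* once pass $t-1$ has output $\min\{s+L+1,N\}$ tokens. Pass 1 is always ready. Each call executes the next round of every ready pass.
>
> If pass $T$ made no error, return it. Otherwise decode $X$ token by token.

**Theorem 1.** *Let the rule have amplification at most $R<1$. Put $b=\lceil6/(1-R)\rceil$ and $T=1+\lceil8b(b+2)\ln(bN)\rceil$. Then Vote-SD returns $X$, has width at most $T(L+1)$, and satisfies*
$$\mathbb E[\text{calls}]\le\frac N\ell\left(1+13\,T\sqrt{L/N}\right).$$

The proof is in Appendix C. For fixed $R$ and $L$, the bias disappears at the price of a factor $O(\log N)$ in width and $1+o(1)$ in calls. Three special cases follow.

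- **If $\kappa<1$,** take $S=\mathcal X$ and $L=N$. Then $\ell=N+1$, so $O(T)$ calls suffice. This is $O(\log N)$ for fixed $\kappa$, and the draft model is never needed.
- **If $\kappa\ge1$,** any fixed fraction $q<1/\kappa$ of the rejections can be waived, with exact final output.
- **If $\kappa=1$,** take any draft, $q_i=1-\gamma$ and $L=\lceil1/\gamma\rceil$. Then $\ell=\Omega(1/\gamma)$, and the bound is $O(\gamma N+\gamma^{-3/2}\sqrt N\log N)$. The choice $\gamma=N^{-1/5}$ gives $O(N^{4/5}\log N)$.

### 3.4 Exact Decoding above the Threshold

When $\kappa>1$ we relax rarely, but at every scale. Suppose an exact decoder spends $c$ calls per token. A *scout* accepts $d$ draft tokens unchecked and then runs that decoder, which puts it $d$ tokens ahead. By Lemma 1, about $\kappa\varepsilon d$ of its later tokens are wrong.

A random window of $d$ positions out of $n$ contains about $\kappa\varepsilon d^2/n$ of these. Verifying that window costs less than the $cd$ calls it saves, provided $d$ is a small multiple of $cn/(\kappa\varepsilon)$. The result is a faster exact decoder, and the construction can be repeated.

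**Design of the Recursion.** Let $C_0$ be a sufficiently large absolute constant, and put
$$\sigma=C_0\kappa,\qquad n_0=\frac\sigma\varepsilon,\qquad s(n)=\sigma+\ln\frac n{n_0},\qquad f(n)=\frac{6\sigma\varepsilon n}{s(n)},\qquad v(n)=\frac{f(n)}{s(n)}.$$

> **Algorithm 2 ($\mathrm{Skip}(y,n)$, which returns the next $n$ tokens of $C(y)$).**
>
> 1. If $n\le\sigma n_0$, run strict SD, always drafting to the end of the range, and return.
> 2. Put $d=\lceil8n/s(n)\rceil$. Draw a uniform integer $j\in[n/8,n/4]$.
> 3. Let $y'$ be $y$ followed by $d$ unchecked draft tokens. Run $\mathrm{Skip}(y,j)$ and the scout $\mathrm{Skip}(y',j)$ in parallel.
> 4. The scout's last $d$ tokens occupy the $d$ positions after the exact prefix. Verify them strictly as a fixed draft, for at most $\lceil v(n)\rceil$ calls. If this does not finish, decode these $d$ positions afresh with Skip.
> 5. Decode the remaining $n-j-d$ tokens with Skip.

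**Theorem 2.** *Let the target have amplification at most $\kappa$, where $\kappa\ge1$. Let the draft have mismatch rate $\varepsilon$, and let $m=\varepsilon N\ge2$. Then $\mathrm{Skip}(\emptyset,N)$ returns $X$, has width at most $N^{3/2}$, and satisfies*
$$\mathbb E[\text{calls}]=O\big(m\min\{1,\kappa/\log m\}\big).$$

The proof is in Appendix D. If $\kappa=o(\log m)$, Skip uses $o(m)$ calls. It therefore eventually beats every relaxed decoder that still makes a constant fraction of $m$ rejections, and it has no bias.

## 4 Trade-off Between Speed and Quality

**Theorem 3.** *There is an absolute constant $c>0$ with the following property, for both the inverse-CDF and Gumbel-max samplers. Let $\kappa>1$ and $B\ge1$, and let $m=\varepsilon N$ be sufficiently large in terms of $\kappa$. There are a draft and a family of targets on $2B+1$ tokens such that:*

1. *each target has amplification at most $\kappa$, mismatch rate $\varepsilon$ with the draft, and a deterministic output $X$;*
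2. *any decoder of width $B$ that uses at most $c\,m\min\{1,(\kappa-1)/\log^2m\}$ expected calls on each target has, on one of them,*
$$\mathbb E\,d_H(\text{output},X)\ge c\,m\min\{1,\kappa-1\}.$$

The proof is in Appendix E. Since $X$ is deterministic, the conclusion does not depend on how the output is coupled to it.

Fix $\kappa>1$ and allow polynomial width $B\ge N^{3/2}$. The worst-case trade-off is then almost a step function:

- The draft alone makes no calls and has $O(m)$ wrong tokens, by Lemma 1.
- Reducing this to a small constant times $m$ costs $\Omega(m/\log^2m)$ calls.
- Reducing it to zero costs $O(m/\log m)$ calls.

So once the output must be substantially better than the draft's guarantee, bias saves at most a logarithmic factor in the worst case.

The theorem also shows that the value $1$ in Theorem 1 cannot be raised. The rule $S=\mathcal X$ with $L=N$ has $R\le\kappa$ and takes one call, but on these targets no exact decoder comes close. Finally, for $\kappa\ge\log^2m$, strict SD with unlimited draft length is worst-case optimal up to a constant.

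## 5 Ablation Study

Without the urns, the draft-free case of Vote-SD becomes the Jacobi iteration $y^{t+1}_n=F(y^t_{<n})$. Inequality (2) shows that its expected error contracts by the factor $\kappa/(1-\kappa)$ when $\kappa<1/2$. Closer to the threshold, the iteration can fail.

**Proposition 1.** *For every $\kappa\in(3/4,1)$ there is $\vartheta>0$ with the following property. For every $N$, there are a target of amplification at most $\kappa$ under the inverse-CDF sampler, and an initial guess with one wrong token, on which Jacobi iteration needs at least $N/2$ calls with probability at least $\vartheta$.*

The proof is in Appendix F. Vote-SD needs $O(\log N)$ calls on the same target.

## 6 Conclusion

The quantity that makes relaxation safe also makes its bias removable. Below amplification one, exact decoding has logarithmic depth. Above one, the best worst-case gain over SD is polylogarithmic.

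A gap between $\log m$ and $\log^2m$ remains for $\kappa>1$, and the true rate at $\kappa=1$ is open. The results concern sequential calls: both decoders use more total computation than SD, and the constant in Theorem 2 is far too large for practice. We have not measured $\kappa$ or $R$ on trained models. Both are worst-case quantities and may well be large there.

## A Notations

We write $y_{<n}=y_{1:n-1}$, $ya$ for concatenation, $|y|$ for length, and $d_H$ for Hamming distance. Auxiliary symbols are local to each appendix.

## B Proof of Lemma 1

For $|y|\le n\le N$, define the hybrid $H^n=(Z_{1:n},\,C(Y_{1:n})_{>n})$. Then $H^{|y|}=C(y)$ and $H^N=Z$. Since $C(Y_{<n})=C(Y_{<n}Z_n)$,
$$d_H(H^{n-1},H^n)=\#\{i>n:C(Y_{<n}Z_n)_i\ne C(Y_{<n}Y_n)_i\}.$$
By causality, $(Y_{1:n},Z_n)$ is independent of $U_{>n}$. The conditional expectation of this count is therefore $k(Y_{<n};Y_n,Z_n)$. Summing gives (2).

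Each summand is at most $\kappa\mathbf 1\{Y_n\ne Z_n\}$, so the triangle inequality gives the second claim.

For optimality, let $(y,a,z)$ attain $\kappa$, with $a\ne z$. Extend $y$ by $a$ when $F(y)=z$, and by $F(y)$ otherwise, and then follow the target. The expected number of errors is $P(z\mid y)$, and the expected distance is $(1+\kappa)P(z\mid y)$. ∎

## C Proof of Theorem 1

The proof has three steps: we analyze one urn, show that the last pass is exact with high probability, and count the calls.

Discarded proposals affect nothing that follows. We may therefore view all passes as generated position by position, with fresh auxiliary randomness at each position. In particular, every pass is causal.

**Step 1: Analyze one urn.** Let $c(a)$ count the ballots of token $a$. Fix any token $x$, and define
$$\Psi(c)=\sum_a\big(c(a)-b\mathbf 1\{a=x\}\big)^2,\qquad \Phi(c,x)=\frac{\Psi(c)}{2b}+\frac{2(b-c(x))}b.$$
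Then $0\le\Phi\le b+2$. Let $c'$ be the urn after a vote for $z$, and put $\rho=1+1/(2b(b+2))$. We claim that
$$1-\frac{c(z)}b+\rho\,\mathbb E\,\Phi(c',x)\le\Phi(c,x)+\Big(1+\frac3b\Big)\mathbf 1\{z\ne x\}.\tag{3}$$

Adding $z$ changes $\Psi$ by $2(c(z)-b\mathbf 1\{z=x\})+1$. Suppose the urn then holds $r$ distinct tokens. The removed token has mean count $(b+1)/r$, and it equals $x$ with probability at most $1/r$. So the removal changes $\Psi$ by at most $1-2/r$ in expectation. Hence
$$1-\frac{c(z)}b+\frac{\mathbb E\Psi(c')-\Psi(c)}{2b}\le\mathbf 1\{z\ne x\}+\frac{1-1/r}b.\tag{4}$$
Also $(\rho-1)\Phi(c',x)\le1/(2b)$. There are three cases.

- If $z=x$ and $r=1$, both sides of (3) vanish.
- If $z=x$ and $r\ge2$, then $c(x)$ rises by $1-1/r$ in expectation. Including the linear term of $\Phi$ turns the right side of (4) into $-(1-1/r)/b\le-1/(2b)$, which gives (3).
- If $z\ne x$, then $c(x)$ falls by at most $1/2$ in expectation. The total is at most $1+1/b+1/b+1/(2b)\le1+3/b$.

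**Step 2: Show that the last pass is exact.** In pass $t$, let $Y_n$, $Z_n$ and $u_n$ be the output, the target token and the ballot at position $n$. At depth $L+1$, draw an unused ballot. Put $E_t=\mathbb E\,\#\{n:u_n\ne Z_n\}$.

If $u_n=Z_n$, then $Y_n=Z_n$ whether or not $Z_n\in S$. Otherwise, an error requires both $Z_n$ and $Y_n$ to lie in $S$. Conditional on the prefix, the depth, $g$, $Z_n$ and $u_n$, the set $S$ has its prescribed law. Thus $\mathbb E\,k(Y_{<n};Y_n,Z_n)\le R\Pr[u_n\ne Z_n]$, and (2) gives
$$\mathbb E\,d_H(Z,X)\le RE_t.$$

Let $\Phi_t=\mathbb E\sum_n\Phi(c_n,X_n)$, where $c_n$ is urn $n$ just before its update by pass $t$. The randomness for reading and removing a ballot is independent of $(c_n,Z_n,X_n)$. We may therefore sum (3) with $x=X_n$, obtaining
$$E_t+\rho\,\Phi_{t+1}\le\Phi_t+(1+3/b)RE_t.$$
Since $3/b\le(1-R)/2$, this yields
$$\tfrac{1-R}2E_t+\rho\,\Phi_{t+1}\le\Phi_t.$$
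Now $\Phi_1\le(b+2)N$, $2/(1-R)\le b/3$ and $\ln\rho\ge1/(4b(b+2))$. Therefore
$$E_T\le\tfrac b3(b+2)N\rho^{-(T-1)}\le1/N.$$
A pass without errors equals $X$. So the output is always $X$, and the fallback adds at most one expected call.

**Step 3: Count the calls.** Treat positions beyond $N$ as accepted. Each round then has a length $\lambda\in[1,L+1]$ whose mean is at least $\ell$, conditional on all seeds and auxiliary randomness at earlier positions.

For pass $t$, the partial sums of $\mathbb E[\lambda\mid\text{past}]-\lambda$ form a martingale. Let $D_t$ be its largest absolute value. We have $\sum\lambda^2\le(L+1)(N+L)\le4LN$, so Doob's $L^2$ inequality gives $\mathbb ED_t\le4\sqrt{LN}$. If $J$ consecutive rounds of pass $t$ have first and last starting points $\beta$ and $\gamma$, then
$$\ell(J-1)\le\gamma-\beta+2D_t.\tag{5}$$

Every round after the first call has a prerequisite that was executed in the immediately preceding call. This is either the previous round of its own pass, or the round of the previous pass that made it ready.

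Trace these prerequisites back from the final round. This gives a chain with exactly one round per call. In pass $t$, the chain uses consecutive rounds with first and last starting points $\beta_t$ and $\gamma_t$. The readiness rule gives $\gamma_{t-1}\le\beta_t+L$, so $\sum_t(\gamma_t-\beta_t)\le N+TL$. By (5), and including the fallback,
$$\mathbb E[\text{calls}]\le T+1+\frac{N+TL+8T\sqrt{LN}}\ell\le\frac{N+13T\sqrt{LN}}\ell.$$
The last step uses $L\le\sqrt{LN}$ and $\ell\le2\sqrt{LN}$. Each pass evaluates at most $L+1$ prefixes per call, which gives the width. ∎

## D Proof of Theorem 2

Correctness follows by induction, because every committed token is verified against an exact prefix.

The two parallel branches each have length at most $n/4$. By induction, at most $\sqrt N$ branches run at once. Each evaluates at most $N$ prefixes per call, which gives the width.

Parallel branches cost the maximum of two random times, so we bound an exponential moment. Let $\tau$ be the number of calls made by $\mathrm{Skip}(y,n)$. We prove by induction on $n\ge n_0$ that, for every $y$,
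$$\mathbb E\,e^{\tau/u}\le e^{f(n)/u}\qquad\text{for all }u\ge v(n).\tag{6}$$
By Jensen's inequality it suffices to treat $u=v(n)$. An invocation uses only its own randomness and the seeds in its own range. So (6) also holds conditionally on a random causal starting prefix.

Take $C_0=432e^{72}$. On $[n_0,\infty)$, the functions $f$, $v$ and $n/s(n)$ are increasing, and $v\ge6$.

**Step 1: Treat the base case.** Here $\tau\le1+W$, where $W$ counts the mismatches along $C(y)$. For $0<\theta\le1$,
$$\mathbb E\,e^{\theta W}\le e^{(e^\theta-1)(\varepsilon n+1)}\le e^{2\theta(\varepsilon n+1)}.$$
This holds because the conditional mismatch probabilities sum to at most $\varepsilon n+1$ on every path, by (1).

For $n_0\le n\le\sigma n_0$ we have $s(n)\le2\sigma$. Hence $f(n)\ge3\varepsilon n\ge2\varepsilon n+3$, and (6) follows.

**Step 2: Estimate the parameters.** Let $n>\sigma n_0$. Write $s,f,v$ for the values at $n$, and put $n'=n-j-d$. Since $n/s\ge n_0/2$,
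$$n_0\le8n/s\le d\le9n/s\le n/8\le j,\qquad n'\ge5n/8.$$
Both $s(j)$ and $s(n')$ are at least $s-3$. Therefore
$$f(j)+f(n')\le f\cdot\frac{s-8}{s-3}\le f-5v.\tag{7}$$
Also $j\le n/4$ and $s(d)\ge s-\ln s\ge s/2$, so
$$v(j)\le v/2,\qquad f(d)\le18v,\qquad v(d)\le36v/s\le v/4.\tag{8}$$

**Step 3: Bound the failure probability.** The sequence $C(y')$ is a causal extension of $y$. Its errors after $y$ lie among the $d$ drafted tokens, and their expected number is at most $\varepsilon d+1\le2\varepsilon d$. By (2), the set of later positions where $C(y')$ and $C(y)$ differ has expected size at most $2\kappa\varepsilon d$.

This set does not depend on $j$. A given position lies in the verification window for at most $d$ of the at least $n/16$ values of $j$. So the number $W$ of wrong tokens in the window satisfies
$$\mathbb EW\le\frac{32\kappa\varepsilon d^2}n\le\frac{432\kappa}\sigma\,v=e^{-72}v.$$
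Verification needs at most $W+1$ calls, so it fails only if $W\ge v$. If $p_j$ is the failure probability given $j$, Markov's inequality gives $\mathbb Ep_j\le e^{-72}$.

**Step 4: Close the induction.** Let $\tau_1,\tau_2$ be the costs of the parallel branches. Let $\tau_3$ be the cost of the fallback, defined whether or not it is used, and let $\tau_4$ be the cost of the remainder. Then
$$\tau\le\max\{\tau_1,\tau_2\}+2v+\mathbf 1_{\rm fail}\,\tau_3+\tau_4.$$

Condition on $j$. The induction hypothesis, (8) and Cauchy–Schwarz give
$$\mathbb E\,e^{2\max\{\tau_1,\tau_2\}/v}\le2e^{2f(j)/v},$$
$$\mathbb E\,e^{2\cdot\mathbf 1_{\rm fail}\tau_3/v}\le1+\sqrt{p_j}\,\big(\mathbb E\,e^{4\tau_3/v}\big)^{1/2}\le1+e^{36}\sqrt{p_j}.$$
The remainder uses fresh seeds. Conditional on everything before it, it contributes a factor of at most $e^{f(n')/v}$.

Apply Cauchy–Schwarz to the first and third terms of $\tau$, use (7), and average over $j$ by concavity:
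$$\mathbb E\,e^{\tau/v}\le e^{f/v-3}\sqrt2\,\Big(1+e^{36}\sqrt{\mathbb Ep_j}\Big)^{1/2}\le2e^{-3}e^{f/v}.$$
This proves (6).

If $N\ge n_0$, Jensen's inequality gives
$$\mathbb E\tau\le f(N)\le\frac{12\sigma m}{\sigma+\ln m}.$$
If $N<n_0$, then $\ln m\le C_0\kappa$, and strict SD uses at most $m+2$ expected calls. Both cases give the theorem. ∎

## E Proof of Theorem 3

The target will ask for $M$ secrets in order, and will reveal each one only after the previous one has been supplied. A wrong answer postpones the question, and this forces later questions to move. The difficulty is to move them while changing only $\kappa$ future tokens in expectation.

Call position $n$ *active* if $\lfloor\varepsilon n\rfloor>\lfloor\varepsilon(n-1)\rfloor$. The target outputs $0$ at all other positions and ignores the tokens there. The draft always outputs $0$, so (1) holds. From now on we consider only active positions, and replace $m$ by $\lfloor m\rfloor$. Put
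$$\Lambda=\lceil\log_2m\rceil,\qquad\delta=\frac1{2\Lambda+1},\qquad K=\frac{2(\Lambda+1)}\delta,$$
$$w=\Big\lceil\frac{6K}{\kappa-1}\Big\rceil,\qquad g=\min\{w,K\},\qquad M=\Big\lfloor\frac m{4w}\Big\rfloor.$$
For $m$ large enough that $m\ge4w$,
$$M=\Omega\big(m\min\{1,(\kappa-1)/\log^2m\}\big),\qquad Mg=\Omega\big(m\min\{1,\kappa-1\}\big).\tag{9}$$

**Step 1: Build a schedule that is cheap to postpone.**

**Lemma 2.** *One can maintain reals $\pi(1),\dots,\pi(M)\ge1$ with $\pi(j+1)\ge\pi(j)+1$, under operations $\mathrm{push}(h)$ with nondecreasing $h$, so that:*

1. *$\mathrm{push}(h)$ raises $\pi(h)$ by exactly $1$, lowers no value, and changes at most $K$ values $\pi(j)$ with $j\ge h$;*
2. *after $r$ pushes, $\pi(j)\le2j+r$ for every $j$ at least the last pushed index, and for every $j$ if $r=0$.*

*Proof.* Keep offsets $a_0,\dots,a_\Lambda$, initially zero. Define lines and their roundings by
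$$\lambda_k(j)=a_k+(1+(2k+1)\delta)j,$$
$$\pi_0=\lambda_0,\qquad\pi_k(j)=(1+2k\delta)j+2^k\Big\lfloor\frac{a_k+\delta j}{2^k}\Big\rfloor\quad(k\ge1).$$
Set $\pi=\max_k\pi_k$. We have $\lambda_k-2^k<\pi_k\le\lambda_k$ and $\pi_k(j+1)-\pi_k(j)\ge1+2k\delta$. The second inequality gives the required spacing.

To push $h$, put $H=\pi(h)$, and raise each $a_k$ by the least amount that makes $\lambda_k(h)\ge H+1$. No value decreases. Level $0$ reaches $H+1$ at $h$, and no $\pi_k(h)$ exceeds $H+1$.

The ordering $\lambda_0(h)\le\dots\le\lambda_\Lambda(h)$ is preserved by pushes and by increasing $h$. Hence
$$\lambda_{k+1}(j)\ge\lambda_k(j)+2\delta(j-h)\qquad(j\ge h).\tag{10}$$
In particular $\lambda_\Lambda(h)\ge H$ before the push, so $a_\Lambda$ rises by at most $1$. Since $\lambda_\Lambda(j)=a_\Lambda+2j$, item 2 follows.

To count the changes, split the push into two stages. First raise the lines to at least $H$ at $h$. Choose $k^*$ with $\pi_{k^*}(h)=H$. Only levels $k<k^*$ are raised, and for $j\ge h$ they then satisfy
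$$\lambda_k(j)=H+(1+(2k+1)\delta)(j-h)\le\pi_{k^*}(j).$$
So this stage changes no $\pi(j)$ with $j\ge h$.

In the second stage, each $a_k$ rises by at most $1$. If $\pi(j)$ increases, its new value is attained at a level $k$ where $\pi_k(j)$ increased.

- If $k<\Lambda$, then $\lambda_k(j)\ge\pi_{k+1}(j)>\lambda_{k+1}(j)-2^{k+1}$, and (10) gives $\delta(j-h)<2^k$.
- If $k=\Lambda$, the same bound holds because $M\le2^\Lambda$.

For $k=0$, this leaves at most $1/\delta$ indices. For $k\ge1$, the interval $(a_k+\delta j,\,a_k+\delta j+1]$ must also contain a multiple of $2^k$, where $a_k$ is the offset before this stage. At most two multiples are possible, each for at most $1/\delta$ indices. The total over all levels is at most $K$. ∎

**Step 2: Define the targets.** Fix secrets $\xi_1,\dots,\xi_{M+1}\in\{1,\dots,2B\}$. The positions form $3M$ *blocks* of length $w$, followed by $M$ *payload groups* of length $g$. Any remaining positions output $0$. Blocks numbered above $3M$ exist only for bookkeeping.

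A deterministic machine reads the prefix. It keeps:

- a *head* $h$, initially $1$;
- a schedule $\pi$ as in Lemma 2;
- a block $p(j)$ for each $j\le M$, initially $\lfloor\pi(j)\rfloor$;
- a queue of work, initially empty;
- a *display*, which assigns a secret and a weight in $[0,1]$ to some positions.

Initially the first position of block $p(j)$ displays $\xi_j$, and every payload position displays $\xi_{M+1}$. All these weights are $1$.

A position is a *question* if $h\le M$ and it lies in block $p(h)$. At a question, the next token is $\xi_h$ with probability one. Elsewhere, the next token is the displayed secret with probability equal to its weight, and $0$ otherwise. The machine ignores tokens except at questions.

- On the right answer $\xi_h$, it deletes any queued work for index $h$ and increments $h$. The display does not change.
- On a wrong answer, it performs $\kappa-1$ units of queued work. If $p(h)$ changes, it stops at once and empties the queue.

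Work consists of *fades*. A fade moves one weight continuously between $0$ and $1$, at unit total cost, and may be interrupted and resumed.

When work is due and the queue is empty, the machine executes $\mathrm{push}(h)$. If this is the $i$-th push, it queues the following job.

1. If $i\le M$, fade out all of payload group $i$.
2. For each $j\ge h$ with $\lfloor\pi(j)\rfloor>p(j)$, in decreasing order of $j$: fade in $\xi_j$ at the first position of block $\lfloor\pi(j)\rfloor$, set $p(j)$ to that block, and fade out the old copy.

Whenever the queue is empty, $p(j)=\lfloor\pi(j)\rfloor$ for all $j\ge h$. So each new job moves the current head, and costs at most $g+2K\le3K$.

When the move of index $j$ begins, index $j+1$ (if any) is already in its scheduled block. The new block of $j$ therefore lies strictly between $p(j)$ and $p(j+1)$. Index $j-1$ does not move until the old copy of $\xi_j$ has faded out. By induction, the following hold throughout:

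- **(a)** $p$ is strictly increasing on the indices $j\ge h$.
- **(b)** For $h<j\le M$, every copy belonging to index $j$ lies after block $p(h)$.
- **(c)** While $h\le M$, every copy belonging to an index below $h$, and every old copy abandoned by emptying the queue, lies before block $p(h)$.

In particular, each fade-in starts at an empty position, so the display is well defined.

Finishing the current job and one new job costs at most $6K\le w(\kappa-1)$. So $w$ wrong answers always move the head, and the prefix never passes block $p(h)$.

The target's own trajectory answers every question correctly and meets only weights $0$ and $1$. Thus $X$ is deterministic, and all its $Mg$ payload tokens equal $\xi_{M+1}$.

**Step 3: Bound the amplification.** A swap away from a question has no effect. At a question, compare the right answer with a wrong one.

Both completions answer all later questions correctly, so their displays never change again. Each completion samples its display, with one exception. If the wrong answer did not move the head, the question is repeated at the next position, which changes one token.

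The two displays differ by fades of total size at most $\kappa-1$. Under either sampler, the event that a given secret is drawn instead of $0$ is monotone in its weight. So a fade of size $x$ changes the sampled token with probability $x$. The expected number of changed tokens is at most $1+(\kappa-1)=\kappa$.

**Step 4: Show that secrets are revealed in order.** We claim that the next-token law at a prefix with head $h$ is determined by the prefix and $\xi_1,\dots,\xi_h$.

The machine has compared tokens only with these secrets. Within the blocks, (b) shows that no later secret is displayed at the current position.

Now suppose the prefix leaves the blocks with $h\le M$. Then $\pi(h)\ge p(h)>3M$, so Lemma 2 implies that more than $M$ pushes occurred. Each job finishes its payload fades before the next push. The whole payload has therefore been erased, which proves the claim.

**Step 5: Bound the decoder's progress.** Draw the secrets independently and uniformly, and extend them to an infinite sequence. Regard the seeds as part of the decoder's randomness.

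Put $r_0=0$. Let $A_t$ be the set of last tokens of the new prefixes in call $t$, so $|A_t|\le B$. Define
$$r_t=\min\{r>r_{t-1}:\xi_r\notin A_t\}.$$

By induction, every prefix evaluated by call $t$ has head at most $r_t$. Otherwise, some evaluated prefix would raise the head from $r_t$ to $r_t+1$ with its last token. That prefix is new, because its head exceeds $r_{t-1}$. Its last token is $\xi_{r_t}$, which contradicts $\xi_{r_t}\notin A_t$.

By Step 4, the transcript through call $t$ is determined by the decoder's randomness and $\xi_1,\dots,\xi_{r_t}$. Exposing the secrets one at a time shows that the later secrets remain independent and uniform. Each lies in the next set $A_{t+1}$ with probability at most $1/2$. So each increment of $r_t$ has conditional mean at most $2$.

If the number of calls $\tau$ has mean at most $M/4$, then $\mathbb Er_\tau\le M/2$. Hence $r_\tau\le M$ with probability at least $1/2$. On that event, $\xi_{M+1}$ is uniform given the output, and each payload token is wrong with probability at least $1/2$.

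The expected distance from $X$ is therefore at least $Mg/4$ on average over the secrets, and so for some choice of them. Together with (9), this proves the theorem. ∎

## F Proof of Proposition 1

A token is a pair $(c,v)\in\{0,1\}^N\times\{0,\dots,N\}$. The target draws the coordinates of $c$ independently, each equal to $1$ with probability $\kappa$. Order the tokens by $c$ first, so that $c_n$ depends only on the seed $U_n$.

The value $v$ is prescribed recursively. Call a position *faulty* if its value differs from the prescribed one. If position $n-1$ is faulty and $e$ is the first faulty position, the prescribed value at $n$ is $e\cdot c_n(e)$. Otherwise it is $0$.

Tokens generated by the target are never faulty. So a swap at $n$ can change only token $n+1$, and does so with probability at most $\kappa$. All values in $X$ are zero.

Let $y^0$ be $X$ with $v_1$ changed to $1$. Let $A(t,n)$ be the event that $y^t$ has a nonzero value at $n$. The first faulty position $e_t$ of $y^t$ is its first nonzero position, and $e_{t+1}>e_t$ until convergence.

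All nonzero values of $y^{t+1}$ equal $e_t$, so consecutive iterates never share a nonzero value at the same position. Thus $n$ is faulty in $y^t$ exactly when $A(t,n)$ or $A(t+1,n)$ holds. Until convergence,
$$A(t+1,n)\iff c_n(e_t)=1\ \text{ and }\ \big(A(t,n-1)\text{ or }A(t+1,n-1)\big).$$

Call the site $(t+1,n)$ *open* if $c_n(e_t)=1$, using fresh independent coins after convergence. Each $e_t$ is new and is determined by the earlier rows. So the sites are independently open with probability $\kappa$. The event $A$ holds along every open path from $(1,2)$ with steps $(0,1)$ and $(1,1)$.

This is oriented site percolation in the plane, whose critical probability is at most $3/4$ [22]. So an open path of $N-2$ steps exists with probability at least some $2\vartheta>0$ that does not depend on $N$. The two step types are symmetric. Hence, with probability at least $\vartheta$, some such path uses $(1,1)$ for at least half of its steps. That path reaches a row $t\ge N/2$, and then $y^t\ne X$. ∎
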